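# Sharp Limits on the Convexity of Rank-Based Divergences for Implicit Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual invariant statistical loss (dual-ISL) is computed from the ranks of finitely many samples, is weakly continuous, and is convex in one of its two arguments. We determine how far this convexity can be strengthened. A Cramér–von Mises penalty makes the order-$K$ loss convex in each argument separately, exactly when its weight is at least $2K(K-1)/(K+1)$. Joint convexity, however, is impossible for every nonconstant loss of this kind. Among all lower semicontinuous functions of the rank law of finitely many samples, the only jointly quasi-convex ones are $a+b\,\mathbf 1\{p\ne\tilde p\}$ with $b\ge0$. Hence every nonconstant continuous rank loss exhibits Simpson's paradox. We prove similar impossibility results for quasi-convexity in a monotone generator and for sliced losses in every dimension. Finally, we find the optimal size of the violation. For losses computed from the order-$K$ rank histogram and normalized to detect Kolmogorov–Smirnov distance $\kappa$, it is $\Theta(\log(\kappa K)/(\kappa K))$. For dual-ISL itself it does not tend to zero.

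## 1 Introduction

An implicit generative model is trained by minimizing a discrepancy between the law of its samples and the law of the data. The standard choices, such as $f$-divergences, integral probability metrics and optimal transport costs, are *jointly* convex. In particular, for all probability weights $w_i$,

$$
D\Big(\sum_i w_ip_i,\ \sum_i w_i\tilde p_i\Big)\le\max_i D(p_i,\tilde p_i). \tag{1}
$$

Thus a conditional generator that is accurate on every class is accurate on the pooled population. A failure of (1) is a form of Simpson's paradox, in which model and data even share the class weights.

The Invariant Statistical Loss (ISL) [dF+24a, dF+24b] compares two densities through the rank of one sample among $K$ others. De Frutos, Vázquez, Olmos and Míguez [dF+25] proved that the resulting discrepancy $d_K$ is weakly continuous and convex in its first argument. Placing the model in that argument gives dual-ISL. Stein and de Frutos [SdF26] extended convexity in one argument to all rank-statistic $f$-divergences. These converge to jointly convex limits under mild conditions, so one may hope that a better choice of rank statistics would be jointly convex at a finite order.

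In this work we show that no such choice exists. We allow any lower semicontinuous function of the probabilities of all orderings of at most $N$ samples. Convexity in each argument separately can be achieved (Theorem 3.1), but (1) forces the loss to be trivial (Theorem 3.2). For continuous losses, so does quasi-convexity in the generator (Theorem 3.3), and slicing does not restore (1) (Theorem 5.1). For suitably normalized functions of the ISL histogram, the smallest possible violation of (1) has order

$$
\frac{\log K}{K}
$$

(Theorem 4.1). An explicit function of the histogram attains this rate, and $d_K$ does not (Theorem 4.2).

Aggregation paradoxes are known for particular rank procedures, notably the rank-sum and Kruskal–Wallis tests [HS91, Hau03]. We know of no earlier result that covers all rank functionals of finite order, or that gives the optimal size of the paradox. Known obstructions to convexity in the generator use dimension at least two [Bot+17] or the non-convexity of the set of exact generators [dL+24]. Neither applies to increasing generators on the line.

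Our proofs use Lehmann's rank formula for the Cramér–von Mises distance [Leh51], Chen's identity for iterated integrals [Che54], and a maximal-rank argument familiar from control theory [Kre74]. The logarithm above is akin to the one in Zolotarev's smoothing inequality for the Lévy distance [Zol71, Zai87], and our upper bound adapts that smoothing method. The lower bound must show in addition that the logarithmic gain can be repeated under pooling.

## 2 The Invariant Statistical Loss and rank discrepancies

### 2.1 Rank statistic and ISL discrepancy

Let $p,\tilde p$ be pdfs on $\mathbb R$ with cdfs $F,\tilde F$. Densities that agree almost everywhere are identified. Let $b_{n,K}(t)=\binom Kn t^n(1-t)^{K-n}$. The rank of one draw from $p$ among $K$ draws from $\tilde p$ has pmf

$$
\mathbb Q_K(n)=\int b_{n,K}(\tilde F)\,dF,\qquad n=0,\dots,K.
$$

With $\mathbb U_K$ the uniform pmf, the ISL discrepancy is

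$$
d_K(p,\tilde p)=\frac1{K+1}\,\|\mathbb Q_K-\mathbb U_K\|_{\ell_1}.
$$

The model is the second argument in classical ISL and the first in dual-ISL. We write $\tilde{\mathbb Q}_K$ for the histogram with the arguments exchanged, and $\mathrm{KS}(p,\tilde p)=\|F-\tilde F\|_\infty$.

### 2.2 Rank discrepancies of finite order

For a word $w\in\{1,2\}^k$, draw independent $Z_1,\dots,Z_k$, with $Z_i\sim\tilde p$ if $w_i=1$ and $Z_i\sim p$ if $w_i=2$. Set

$$
S_w(p,\tilde p)=\mathbb P(Z_1<\dots<Z_k).
$$

**Definition 2.1 (Rank discrepancy).** A real function $D$ of pairs of pdfs is a *rank discrepancy of order $N$* if it depends only on the numbers $S_w$ with $|w|\le N$.

Examples of order $K+1$ are $d_K$ and the divergences of [SdF26] with finite $f$. Another example is the expectation of any statistic of the joint ranking of two minibatches. The value $D(p,p)$ does not depend on $p$, because $S_w(p,p)=1/|w|!$.

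Continuity and semicontinuity refer to weak convergence of pairs of pdfs. Each $S_w$ is continuous, since ties have probability zero. We call $D$ *jointly quasi-convex* if (1) holds for all finite mixtures. Forming such a mixture is called *pooling*.

## 3 Convexity beyond the first argument

### 3.1 Separate convexity

Let $\omega^2(p,\tilde p)=\int(F-\tilde F)^2\,dF$ be the Cramér–von Mises discrepancy, which vanishes only when $p=\tilde p$. Integration by parts gives

$$
\omega^2=\int(F-\tilde F)^2\,d\tilde F=\frac13-\frac{\mathbb Q_2(1)+\tilde{\mathbb Q}_2(1)}2, \tag{2}
$$

a form of Lehmann's identity [Leh51]. By subsampling, $\omega^2$ is an affine function of $(\mathbb Q_K,\tilde{\mathbb Q}_K)$ for every $K\ge2$.

**Theorem 3.1 (Threshold for separate convexity).** *Let $K\ge2$ and $\lambda\ge0$. The discrepancy $d_K+\lambda\omega^2$ is convex in each argument separately if and only if*

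$$
\lambda\ge\lambda_K:=\frac{2K(K-1)}{K+1}.
$$

*Proof.* See Appendix A.1. ∎

So there is a continuous rank discrepancy of the same order as $d_K$ that is convex in either density and vanishes only at $p=\tilde p$.

### 3.2 Joint convexity

Our main result shows that the next step cannot be taken.

**Theorem 3.2 (Rigidity under pooling).** *A lower semicontinuous rank discrepancy $D$ of finite order is jointly quasi-convex if and only if*

$$
D(p,\tilde p)=a+b\,\mathbf 1\{p\ne\tilde p\}
$$

*for constants $a\in\mathbb R$ and $b\ge0$. In particular, such a $D$ is constant if it is jointly convex, or if it is continuous and jointly quasi-convex.*

*Proof.* See Appendix A.3. ∎

The proof follows the curve $x\mapsto(\tilde F(x),F(x))$. Finitely many rank probabilities cannot see a narrow spike on a suitable curve, because a small correction elsewhere cancels its effect. Pooling reparametrized copies of the curve turns the spike into a wide tent. Alternating the two operations leads from any pair $p\ne\tilde p$ to all other pairs without increasing $D$.

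**Remark 3.1.** Let $D$ be continuous, nonconstant and of finite order. Applying the theorem to $D$ and to $-D$ gives two strata whose pooled loss is larger than both of their losses, and two whose pooled loss is smaller than both. By Gaussian smoothing, the densities can be taken smooth and positive.

**Remark 3.2.** Finite order is essential, since $\mathrm{KS}$ is continuous, jointly convex and invariant under increasing changes of variable. In contrast, the expected two-sample Kolmogorov–Smirnov statistic violates (1) for every common batch size of at least two.

### 3.3 Convexity in the generator

Training changes the generator, and averaging generators is different from averaging densities. Consider the most favorable case. Let $z$ be uniform on $[0,1]$, and let $g$ range over the convex set of continuous increasing functions on $[0,1]$ with $g'>0$ almost everywhere. Write $p_g$ for the pdf of $g(z)$.

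**Theorem 3.3 (Rigidity in the generator).** *Let $D\ge0$ be a continuous rank discrepancy of finite order with $D(p,p)=0$. If $g\mapsto D(p_g,\tilde p)$ is quasi-convex for every pdf $\tilde p$, then $D\equiv0$.*

*Proof.* See Appendix A.4. ∎

Exchanging the arguments covers the orientation of classical ISL. Finite order is again essential. The condition $\mathrm{KS}(p_g,\tilde p)\le\kappa$ confines each value $g(t)$ to an interval, so $\mathrm{KS}$ is quasi-convex in $g$.

## 4 A quantitative view of joint convexity

### 4.1 The pooling defect

A *histogram loss of order $K$* is a lower semicontinuous real function of $\mathbb Q_K$. Its *pooling defect* is

$$
\delta(D)=\sup\Big\{D\Big(\sum_iw_ip_i,\sum_iw_i\tilde p_i\Big)-\max_iD(p_i,\tilde p_i)\Big\},
$$

where the supremum is over finite mixtures. To fix the scale, say that $D$ *detects* $\kappa$ if $D(p,p)=0$ and $D(p,\tilde p)\ge1$ whenever $\mathrm{KS}(p,\tilde p)\ge\kappa$. Let $\delta_K(\kappa)$ be the infimum of $\delta(D)$ over histogram losses of order $K$ that detect $\kappa$.

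### 4.2 Optimal rate

**Theorem 4.1 (Optimal pooling defect).** *There are absolute constants $c,C,T_0>0$ such that, whenever $0<\kappa\le1/4$ and $\kappa K\ge T_0$,*

$$
c\,\frac{\log(\kappa K)}{\kappa K}\le\delta_K(\kappa)\le C\,\frac{\log(\kappa K)}{\kappa K}.
$$

*Proof.* See Appendices B.1 and B.2. ∎

**Remark 4.1.** The construction also gives an explicit seminorm of $\mathbb Q_K-\mathbb U_K$ that is uniformly within $O(\log K/K)$ of $\mathrm{KS}$. It is convex in the first argument, as $d_K$ is, and it satisfies the joint convexity inequality up to an additive $O(\log K/K)$. So for fixed $\kappa$ the optimal rate is the same for convexity and for quasi-convexity.

The $\ell_1$ norm used by ISL is far from optimal in this respect.

**Theorem 4.2 (Pooling defect of ISL).** *For $K\ge158$, every multiple of $d_K$ that takes a value of at least $1$ has pooling defect at least $10^{-4}$.*

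*Proof.* See Appendix B.3. ∎

## 5 Sliced multivariate rank discrepancies

For pdfs on $\mathbb R^d$ with $d\ge2$, let $R(p,\tilde p)$ be the function on the unit sphere

$$
s\mapsto\big(S_w(s\#p,\ s\#\tilde p)\big)_{|w|\le N},
$$

where $s\#p$ is the law of $s^\top x$ for $x\sim p$. A *sliced rank discrepancy* is $D=\Psi\circ R$, where $\Psi$ is continuous for the $L^1$ norm on the sphere. This includes sliced dual-ISL, and also allows nonlinear coupling between directions.

**Theorem 5.1 (Rigidity under slicing).** *Let $D\ge0$ be a sliced rank discrepancy with $D(p,p)=0$. If $D$ is jointly quasi-convex, then $D\equiv0$.*

*Proof.* See Appendix C. ∎

Separate convexity does survive slicing. Projection is linear in the density, so the spherical average of $d_K+\lambda_K\omega^2$ is convex in each argument.

## 6 Summary and concluding remarks

The convexity theorem of [dF+25] extends to both arguments separately after adding a penalty, and we found the exact weight required. It cannot be extended to joint convexity or to convexity in the generator. This remains true if one changes the loss, uses all rank statistics of any fixed order, and asks only for quasi-convexity. For the ISL histogram, joint convexity can be approached at the rate $\log K/K$ and no faster.

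## A Proofs of Section 3

We first prove Theorem 3.1. We then establish two lemmas about planar curves and use them to prove Theorems 3.2 and 3.3.

### A.1 Proof of Theorem 3.1

Convexity in $p$ holds for every $\lambda\ge0$, by the linearity of $\mathbb Q_K$ in $p$ and the first equality in (2).

For $\varepsilon\in\{\pm1\}^{K+1}$, let $P_\varepsilon=(K+1)^{-1}\sum_n\varepsilon_n\big(b_{n,K}-\frac1{K+1}\big)$. Then

$$
d_K+\lambda\omega^2=\max_\varepsilon\int\big[P_\varepsilon(\tilde F)+\lambda(\tilde F-F)^2\big]\,dF. \tag{3}
$$

Moreover,

$$
P_\varepsilon''=\frac{K(K-1)}{K+1}\sum_{n=0}^{K-2}(\varepsilon_n-2\varepsilon_{n+1}+\varepsilon_{n+2})\,b_{n,K-2}\ge-2\lambda_K.
$$

If $\lambda\ge\lambda_K$, every integrand in (3) is convex in $\tilde F$. Hence the maximum is convex in $\tilde p$.

Now let $\lambda<\lambda_K$ and take $\varepsilon_n=(-1)^{n+1}$. Then $P_\varepsilon''(0)=-2\lambda_K$, so $P_\varepsilon''+2\lambda<0$ on some interval $(0,t_1)\subset(0,1)$. Choose a polynomial $q$ with $\int_0^1q\,b_{n,K}=\varepsilon_n\binom Kn$ for all $n$. Summing over $n$ gives $\int_0^1q=0$, so $p=1+\tau q$ is a pdf on $[0,1]$ for small $\tau>0$.

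Let $\tilde F_s(t)=t+s\psi(t)$, where $\psi\ne0$ is smooth and compactly supported in $(0,t_1)$. For small $|s|$ this is a cdf and $\mathbb Q_K(n)-1/(K+1)$ has sign $\varepsilon_n$. So this $\varepsilon$ attains the maximum in (3). The second derivative in $s$ at $0$ is $\int(P_\varepsilon''+2\lambda)\psi^2p<0$. ∎

### A.2 Paths and profiles

Fix the order $N$, which we may take to be at least $2$. A *path* is a Lipschitz map $[0,1]\to[0,1]^2$ from $(0,0)$ to $(1,1)$ with nondecreasing coordinates. Paths are exactly the maps $(\tilde F,F)$ for pairs of bounded pdfs on $[0,1]$. Pooling pairs amounts to averaging paths, and uniform convergence of paths implies weak convergence.

The numbers $S_w$ are the iterated integrals of the path. Write $\gamma\sim\gamma'$ if these agree for $|w|\le N$. We use two standard facts. First, an invertible linear change of coordinates acts linearly and invertibly on the iterated integrals of length at most $N$. Second, the concatenation of curves $\alpha$ and $\beta$ satisfies Chen's identity [Che54]:

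$$
S_w(\alpha*\beta)=\sum_{w=w'w''}S_{w'}(\alpha)\,S_{w''}(\beta),\qquad S_\emptyset=1. \tag{4}
$$

Let $\mathcal L$ be the space of Lipschitz functions on $[0,1]$ that vanish at both endpoints. Let $\mathcal H\subset\mathcal L$ be the set of $1$-Lipschitz ones, which is compact in the uniform norm. The *profile* of an arbitrary pair of pdfs is the function $h\in\mathcal H$ defined by

$$
h\Big(\frac{F+\tilde F}2\Big)=\frac{F-\tilde F}2.
$$

The map $x\mapsto(F(x)+\tilde F(x))/2$ sends the pair to the one with path $(t-h(t),\,t+h(t))$, and almost surely preserves the order of samples. Hence a rank discrepancy depends only on the profile. We identify $h$ with this path.

The profile is $0$ exactly when $p=\tilde p$. With $\Lambda(t)=\min(t,1-t)$, it is $\pm\Lambda$ when one density lies entirely to the left of the other.

Call a set of paths *admissible* if it is convex, closed under uniform convergence to a path, and a union of $\sim$-classes. A *tent* is a nonzero profile with two affine pieces.

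**Lemma A.1 (Pooling operations).**

1. *Replacing finitely many non-overlapping arcs of a path $\gamma$ by their chords gives a uniform limit of averages of reparametrizations of $\gamma$. In particular, this operation preserves every admissible set.*
2. *If an admissible set contains a tent $h$, it contains every $g\in\mathcal H$ with $gh\ge0$ whose slopes lie between the two slopes of $h$.*
3. *An admissible set that contains $\Lambda$ and $-\Lambda$ contains all paths.*

*Proof.* (1) Divide the time interval of each arc into $n$ equal parts. The $i$th reparametrization traverses the whole arc during the $i$th part and is stationary during the other parts. The average of these $n$ paths is within $O(1/n)$ of the path with chords.

(2) Let $a$ be the position of the apex, and let $e_1,e_2\in\mathbb R^2$ be the increments of the two segments of the path of $h$. The path of $g$ is $Ae_1+Be_2$, where

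$$
A(t)=t+\frac{(1-a)g(t)}{h(a)},\qquad B(t)=t-\frac{a\,g(t)}{h(a)}.
$$

By hypothesis, $A$ and $B$ are nondecreasing from $0$ to $1$, and $A\ge B$.

Let $A_i$ and $B_i$ be $nA-i+1$ and $nB-i+1$, clipped to $[0,1]$. Then $\sum_{i=1}^nA_i=nA$ and $\sum_{i=1}^nB_i=nB$. Also, $B_{i+1}>0$ implies $A_i=1$. So $A_ie_1+B_{i+1}e_2$ is a reparametrization of the path of $h$ for $1\le i<n$. The average of these paths tends uniformly to $Ae_1+Be_2$.

(3) Divide $[0,1]$ into equal intervals $I_1,\dots,I_n$. A pair $(p,\tilde p)$ of bounded pdfs is the pool of the conditional pairs $\big(p(\cdot\mid I_i),\tilde p(\cdot\mid I_j)\big)$, with weights $\int_{I_i}p\int_{I_j}\tilde p$. The pairs with $i\ne j$ have profile $\pm\Lambda$. The others have total weight at most $\|p\|_\infty/n$. Discard them, renormalize, and let $n\to\infty$. ∎

For $h\in\mathcal L$, let $\Sigma(h)$ be the vector of iterated integrals of length at most $N$ of the curve $(t,h(t))$. For profiles, $h\sim g$ if and only if $\Sigma(h)=\Sigma(g)$.

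Consider a word with $k$ letters $dt$, which separate runs of $j_0,\dots,j_k$ letters $dh$. Integrating out these runs shows that its coordinate in $\Sigma(h)$ is

$$
\int_{0<t_1<\dots<t_k<1}\ \prod_{i=0}^k\frac{\big(h(t_{i+1})-h(t_i)\big)^{j_i}}{j_i!}\,dt_1\cdots dt_k, \tag{5}
$$

with the convention $h(t_0)=h(t_{k+1})=0$. Each coordinate is therefore homogeneous in $h$, of degree at most $N$. By Hölder's inequality, (5) extends $\Sigma$ to a continuous polynomial map on $X=L^N[0,1]$. This choice of norm matters, because tall narrow spikes are small in $X$.

Let $\rho$ be the maximal rank of the derivative $d\Sigma$ on $X$. Call $(h,V)$ *regular* if $V\subset\mathcal L$ is a subspace of dimension $\rho$ on which $d\Sigma(h)$ is injective.

**Lemma A.2 (Exact correction).**

1. *There is a regular pair $(u,V)$ with $u\in\mathcal H$ and $u\ge0$.*
2. *If $(h,V)$ is regular, there is a continuous map $\theta$ from a neighborhood of $0$ in $X$ to $V$ such that $\theta(0)=0$ and*

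$$
\Sigma(h+z+\theta(z))=\Sigma(h).
$$

*Proof.* (1) The points of maximal rank form an open set, and $\mathcal L$ is dense in $X$. Hence there is a regular pair $(g,V)$ with $g\in\mathcal L$.

Put $u_\tau=\Lambda/2+\tau(g-\Lambda/2)$. Some $\rho\times\rho$ minor of $d\Sigma(u_\tau)|_V$ is a polynomial in $\tau$ that is nonzero at $\tau=1$. So $(u_\tau,V)$ is regular for all small $\tau>0$. For such $\tau$ we also have $\mathrm{Lip}(u_\tau-\Lambda/2)\le1/2$, which gives $u_\tau\in\mathcal H$ and $u_\tau\ge0$.

(2) Choose $\rho$ coordinates $\Sigma'$ of $\Sigma$ such that $d\Sigma'(h)|_V$ is invertible. The implicit function theorem gives a $C^1$ map $\theta$ on a small ball, with $\theta(0)=0$, such that $\Sigma'(h+z+\theta(z))$ is constant.

Near $h$, the derivative $d\Sigma'$ has the maximal rank $\rho$, so $\ker d\Sigma'=\ker d\Sigma$. Thus $z\mapsto\Sigma(h+z+\theta(z))$ has zero derivative on a small ball, and is constant there. ∎

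### A.3 Proof of Theorem 3.2

We show that *an admissible set $\mathcal A$ that contains a nonzero profile contains all paths.*

**Step 1: a tent of universal height.** We claim that $\mathcal A$ contains $\pm\epsilon_0\Lambda$, where $\epsilon_0>0$ depends only on $N$.

Take $(u,V)$ from Lemma A.2. Let $z\in\mathcal L$ be a triangular spike of height $2$ at $1/2$, and set $v_\pm=u\pm z+\theta(\pm z)$. Since $0\le u(1/2)\le1/2$, a narrow enough spike gives

$$
v_+(1/2)\ge1,\qquad v_-(1/2)\le-1,\qquad\Sigma(v_\pm)=\Sigma(u).
$$

By homogeneity, $\Sigma(\epsilon v_\pm)=\Sigma(\epsilon u)$ for all real $\epsilon$. Let $\epsilon_0=1/\max_\pm\mathrm{Lip}(v_\pm)$, which is at most $1/2$.

Suppose that $\epsilon\Lambda\in\mathcal A$ with $0<|\epsilon|\le\epsilon_0$. By Lemma A.1(2), $\epsilon u\in\mathcal A$. The functions $\epsilon v_\pm$ are profiles equivalent to $\epsilon u$, so they lie in $\mathcal A$. Taking chords over $[0,1/2]$ and $[1/2,1]$ gives $2\epsilon v_\pm(1/2)\Lambda\in\mathcal A$. By convexity, $\beta\Lambda\in\mathcal A$ for all $|\beta|\le2|\epsilon|$.

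To start this doubling, apply Lemma A.1(1) to the given nonzero profile to obtain a tent. Lemma A.1(2) then gives $\epsilon\Lambda\in\mathcal A$ for some small $\epsilon\ne0$. Finitely many doublings prove the claim.

**Step 2: raising an arc.** Let $h\in\mathcal A$, and suppose that its chord over $[a,a+\eta]$ has slope $s\in(-1,1)$. The corresponding arc joins opposite corners of a rectangle with sides $(1-s)\eta$ and $(1+s)\eta$. Let $h^\uparrow$ be the profile obtained by replacing this arc with the path of $\epsilon_0\Lambda$, rescaled to the rectangle. We claim that $h^\uparrow\in\mathcal A$.

Consider the set of all paths whose rescaled copy can replace the arc without leaving $\mathcal A$. This set is convex and closed. By (4), it is a union of $\sim$-classes, so it is admissible. If $h$ is not affine on $[a,a+\eta]$, the set contains a nonzero profile, and Step 1 proves the claim.

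If $h$ is affine there, use instead

$$
h_\tau(t)=(1-\tau)h(t)+\tau\epsilon_0t(1-t).
$$

This profile lies in $\mathcal A$ by Step 1, Lemma A.1(2) and convexity, and it is not affine on $[a,a+\eta]$. Hence $h_\tau^\uparrow\in\mathcal A$. Letting $\tau\downarrow0$ gives $h^\uparrow\in\mathcal A$.

**Step 3: reaching the extreme profiles.** By compactness, some profile $h\in\mathcal A$ maximizes $\int_0^1h$. It is concave, since otherwise a chord would increase the integral.

Suppose that $h'(a)$ exists and lies in $(-1,1)$ for some $a\in(0,1)$. On $[a,a+\eta]$, the area between $h$ and its chord is $o(\eta^2)$. Since $\int\epsilon_0\Lambda=\epsilon_0/4$, Step 2 gives

$$
\int_0^1h^\uparrow-\int_0^1h=\frac{\epsilon_0}4\big(1-h'(a)^2\big)\eta^2+o(\eta^2).
$$

This is positive for small $\eta$, a contradiction. So $|h'|=1$ almost everywhere, and concavity gives $h=\Lambda$.

Exchanging the two coordinates preserves admissibility, so also $-\Lambda\in\mathcal A$. By Lemma A.1(3), $\mathcal A$ contains all paths.

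**Conclusion.** Let $D$ be lower semicontinuous and jointly quasi-convex, and let $p_0\ne\tilde p_0$. The paths on which $D\le D(p_0,\tilde p_0)$ form an admissible set that contains a nonzero profile. Hence $D\le D(p_0,\tilde p_0)$ everywhere. Since the pair was arbitrary, $D$ has the stated form.

Conversely, a function of that form has convex sublevel sets. It is continuous only if $b=0$. Convexity at the midpoint of $(p,p)$ and $(p,\tilde p)$ gives $b\le b/2$, which also forces $b=0$. ∎

### A.4 Proof of Theorem 3.3

Let $\mathcal U$ be the set of nondecreasing functions $U:[0,1]\to[0,1]$, with the $L^1$ distance. Completing the graph $\{(U(t),t)\}$ by segments gives a monotone curve from $(0,0)$ to $(1,1)$, and hence a profile. This identifies $\mathcal U$ with $\mathcal H$. The identification is a homeomorphism, because the area between two curves equals both $\|U-U'\|_1$ and $2\|h-h'\|_1$. So $D$ is a continuous function on the compact space $\mathcal U$. The pair $(p_g,\tilde p)$ corresponds to $U=\tilde F\circ g$.

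Fix $b>0$ and let $\mathcal A=\{U:D(U)\le b\}$. This is a compact neighborhood of the identity function. It suffices to prove that $\mathcal A=\mathcal U$.

**Step 1: means and medians.** For a generator $\phi$, put

$$
m_\phi(x,y)=\phi^{-1}\Big(\frac{\phi(x)+\phi(y)}2\Big).
$$

Let $U_0,U_1$ be continuous, piecewise linear and strictly increasing. Quasi-convexity, for the target $p_\phi$ and the generators $\phi\circ U_0$ and $\phi\circ U_1$, gives

$$
D\big(m_\phi(U_0,U_1)\big)\le\max\{D(U_0),D(U_1)\}.
$$

By continuity this holds for all $U_0,U_1\in\mathcal U$. Thus $\mathcal A$ is closed under every $m_\phi$.

Take $\phi'(x)=e^{-M|x-c|}$ with $c\in[0,1]$. For $x<y$, the point $m_\phi(x,y)$ is the median of the law on $[x,y]$ with density proportional to $\phi'$. As $M\to\infty$, it tends to the point of $[x,y]$ nearest to $c$. Hence $\mathcal A$ is closed under $(U_0,U_1)\mapsto\mathrm{med}(U_0,U_1,c)$.

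The case $c=0$ is the pointwise minimum. So a minimizer $U_-$ of $\int U$ over $\mathcal A$ satisfies $U_-\le U$ almost everywhere, for every $U\in\mathcal A$.

**Step 2: $\mathcal A$ contains the constants $0$ and $1$.** Suppose that $U_-\ne0$. Choose $t_0\in(0,1)$ with $0<c:=U_-(t_0)\le t_0$, and put $a=c/2$.

Take $(u,V)$ from Lemma A.2. Let $U$ have profile $\epsilon a\,u(t/a)$ on $[0,a]$ and $0$ on $[a,1]$, where $\epsilon\in(0,1)$ is so small that $U\in\mathcal A$. Then $W=\mathrm{med}(U_-,U,c)$ lies in $\mathcal A$. It equals $U$ on $[0,c]$, equals $c$ on $[c,t_0]$, and equals $U_-$ on $[t_0,1]$.

For $g\in\mathcal L$, let $h_g$ equal $\epsilon a\,g(t/a)$ on $[0,a]$ and the profile of $W$ on $[a,1]$. Then $h_u$ is the profile of $W$. By scaling and (4), $\Sigma(h_g)=L\,\Sigma(g)$ for a fixed matrix $L$, which is triangular with nonzero diagonal. Hence $(h_u,V')$ is regular, where $V'$ is the rescaled copy of $V$ supported in $[0,a]$.

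Let $W_\eta=\min(W,c-\eta)$ on $[0,t_0+\eta]$, and $W_\eta=W$ afterwards. As $\eta\downarrow0$, its profile tends to $h_u$, and it agrees with $h_u$ on $[0,a]$. Lemma A.2(2) supplies a correction in $V'$ that restores the value $\Sigma(h_u)$.

Since $V'$ is finite-dimensional, the Lipschitz constant of the correction tends to zero. As $\epsilon<1$, the corrected function is a profile for small $\eta$. It defines an element of $\mathcal A$ that equals $c-\eta<U_-$ on $(t_0,t_0+\eta)$. This contradicts Step 1, so $0\in\mathcal A$. Reflecting the real line shows that $1\in\mathcal A$.

**Step 3: $\mathcal A$ is dense.** Repeated arithmetic means with $0$ show that $t\mapsto2^{-j}t$ lies in $\mathcal A$ for every $j$.

Let $Y$ be continuous, piecewise linear and strictly increasing, with values in $(0,1)$. Choose $\beta=2^{-j}<Y(0)$. Define $B(x)=Y(x/\beta)$ on $[0,\beta]$, and extend $B$ affinely to $B(1)=1$. Then $B$ is strictly increasing and $B(x)>x$ for $x<1$, so the iterates $B^n(0)$ increase to $1$.

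Let $\phi$ be affine from $-1$ to $-1/2$ on $[0,B(0)]$. Extend it by $\phi\circ B=\phi/2$ and $\phi(1)=0$. This is a generator, and $m_\phi(x,1)=B(x)$. Therefore $Y(t)=m_\phi(\beta t,1)$ lies in $\mathcal A$. Such functions $Y$ are dense in $\mathcal U$, and $\mathcal A$ is closed. ∎

## B Proofs of Section 4

We prove the two bounds of Theorem 4.1 and then Theorem 4.2. Both lower bounds use the following consequence of Lemma A.1(1) and lower semicontinuity.

Let $\tilde p$ be uniform on a unit interval, and let $p$ be a bounded pdf on it. Let $\bar p$ be obtained by averaging $p$ over each cell of a finite partition into intervals. Then every histogram loss satisfies

$$
D(\bar p,\tilde p)\le D(p,\tilde p)+\delta(D). \tag{6}
$$

### B.1 Proof of the lower bound in Theorem 4.1

The next lemma moves mass of order $r/K$ into a short interval without changing the histogram. It can be applied once the density on that interval is exponentially large in $r$. Put $\ell_r=r/(64(K+1))$.

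**Lemma B.1.** *Let $r\ge1$ be an integer with $\ell:=\ell_r\le1/4$, and let $J=[-\ell,\ell]$. There is an even function $\sigma$ on $[-1/2,1/2]$, orthogonal to all polynomials of degree at most $K$, such that*

$$
|\sigma|\le20^r\ \text{ on }J,\qquad|\sigma|\le1\ \text{ off }J,\qquad\int_J\sigma\ge\ell/2.
$$

*Proof.* By the Hahn–Banach theorem in a weighted $L^1$ space, followed by taking the even part, it suffices to show that every real polynomial $P$ of degree at most $K$ satisfies

$$
20^r\int_J|1-P|+\int_{[-1/2,1/2]\setminus J}|P|\ge\ell/2. \tag{7}
$$

Suppose that (7) fails. Then $\|P\|_1\le3\ell$, so the antiderivative $G(x)=\int_0^xP$ is bounded by $3\ell$ on $[-1/2,1/2]$.

Bernstein's growth inequality [DL93, Chapter 4] states that a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^n$. This is at most $e^{n|\zeta|}$. Hence $|G(\zeta)|\le3\ell e^{r}$ for $|\zeta|\le32\ell$. Cauchy's estimate on circles of radius $30\ell$ gives

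$$
\frac{(3\ell)^r}{r!}\max_{|x|\le2\ell}|P^{(r)}(x)|\le(r+1)\,e^r\,10^{-r-1}<\frac14. \tag{8}
$$

Consider the nodes $x_j=x_0+2\ell j/r$ for $0\le j<r$. Averaging over $x_0\in[-\ell,-\ell+2\ell/r]$ shows that $x_0$ can be chosen with

$$
\sum_j|1-P(x_j)|\le\frac r{2\ell}\int_J|1-P|\le\frac r{4\cdot20^r}.
$$

On $[\ell,2\ell]$, the $j$th Lagrange basis polynomial for these nodes has modulus at most

$$
\frac{(3r/2)^{r-1}}{j!\,(r-1-j)!}\le\frac{(3r)^{r-1}}{(r-1)!}\le9^r.
$$

So the interpolant of $1-P$ has modulus at most $r9^r/(4\cdot20^r)\le1/4$ there. By (8), the interpolation error is at most $1/4$. Thus $P\ge1/2$ on $[\ell,2\ell]$, which implies (7), a contradiction. ∎

Let $\tilde p$ be uniform on $[-1/2,1/2]$, and define on this interval

$$
p_{m,\ell}=1-m+\frac m{2\ell}\mathbf 1_{[-\ell,\ell]}.
$$

Then $\mathrm{KS}(p_{m,\ell},\tilde p)=m(1/2-\ell)$. Let $D$ detect $\kappa$, and write $D(p)$ for $D(p,\tilde p)$.

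**One round.** Let $\ell=\ell_r$ and $0\le m\le3/4$, and suppose that $p_{m,\ell}\ge20^{r-1}$ on $J$. For $\tau\in[0,1/20]$, the function $p_{m,\ell}+\tau\sigma$ is a pdf with the same histogram as $p_{m,\ell}$.

Average it over $J$ and over the two remaining intervals. Since $\sigma$ is even and has integral zero, the result is $p_{m',\ell}$ with $m'=m+\tau(1-2\ell)^{-1}\int_J\sigma$. By (6),

$$
D(p_{m',\ell})\le D(p_{m,\ell})+\delta(D)\qquad\text{whenever }m\le m'\le m+\ell/40. \tag{9}
$$

**Iteration.** Let $T=\kappa K\ge400$, and set

$$
r=\Big\lfloor\tfrac12\log_{20}T\Big\rfloor,\qquad m_0=2\ell_r\,20^{r-1}.
$$

Since $r\le20^r\le\sqrt T$, we have $m_0\le\kappa$ and $\ell_r\le1/8$. Start from $D(p_{0,\ell_1})=0$ and proceed in three stages.

1. With the window $\ell_1$, the condition for (9) is $p_{m,\ell_1}\ge1$ on $J$, which always holds. We reach $m=m_0$ in $40m_0/\ell_1=4r20^r\le4r\sqrt T$ rounds.
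2. One application of (6) passes from $p_{m_0,\ell_1}$ to $p_{m_0,\ell_r}$.
3. With the window $\ell_r$, the condition for (9) holds for $m\ge m_0$. We reach $m=3\kappa$ in at most $\lceil120\kappa/\ell_r\rceil=O(T/r)$ rounds.

The final density has Kolmogorov–Smirnov distance at least $\kappa$ from $\tilde p$, so its loss is at least $1$. There were $O(T/\log T)$ steps, and each increased the loss by at most $\delta(D)$. Hence $\delta(D)\ge c\log T/T$. ∎

### B.2 Proof of the upper bound in Theorem 4.1

**A polynomial kernel.** Let $T=\kappa K$ be large and $j=1+\lceil\log_4T\rceil$. Let $n$ be the largest odd integer not exceeding $K/(2j)$, and put $\ell=4/n\le24j/K$. Let $k$ be the probability density on $[-1,1]$ proportional to

$$
\Big(\frac{\sin(n\arcsin v)}{nv}\Big)^{2j}.
$$

This expression is a polynomial of degree $2j(n-1)<K$. It is at least $4^{-j}$ for $|v|\le1/n$, and at most $(n|v|)^{-2j}$ everywhere. Integrating the two bounds gives

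$$
\int_{|v|>\ell}k\le4^{1-j}\le1/T.
$$

**A seminorm of the histogram.** Let $\mu$ be the law of $\tilde F(y)$ for $y\sim p$, and let $H(t)=\mu([0,t])-t$. Then $\sup|H|=\mathrm{KS}(p,\tilde p)$, because the curve $(\tilde F,F)$ is the completed graph of the cdf of $\mu$. Define

$$
E=\max_{x\in[0,1]}\Big|\int_0^1k(t-x)H(t)\,dt\Big|.
$$

By Fubini's theorem, each integral is the integral of a polynomial of degree at most $K$ against $\mu$ minus the uniform law. It is therefore linear in $\mathbb Q_K-\mathbb U_K$, and $E$ is a seminorm of this vector. We claim that

$$
(1-2/T)\,\mathrm{KS}-2\ell\le E\le\mathrm{KS}. \tag{10}
$$

The upper bound is immediate. For the lower bound we may assume $\mathrm{KS}>2\ell$. Take $t_0$ with $a=|H(t_0)|>2\ell$.

If $H(t_0)>0$, then $t_0\le1-a$ and $H\ge a-2\ell$ on $[t_0,t_0+2\ell]$. If $H(t_0)<0$, then $t_0\ge a$ and $H\le-(a-2\ell)$ on $[t_0-2\ell,t_0]$. In either case, taking $x$ to be the midpoint of the interval gives

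$$
E\ge(1-1/T)(a-2\ell)-\mathrm{KS}/T.
$$

Letting $a\to\mathrm{KS}$ proves (10). The same argument with $T$ replaced by $K$ gives the seminorm of Remark 4.1.

**The loss.** Set $D=\min(1,2E/\kappa)$ and $D_0=\min(1,2\,\mathrm{KS}/\kappa)$. By (10),

$$
0\le D_0-D\le\frac2T+\frac{4\ell}\kappa\le\frac{2+96j}T.
$$

Since $D_0$ satisfies (1), we obtain $\delta(D)\le(2+96j)/T=O(\log T/T)$.

Finally, $D(p,p)=0$. If $\mathrm{KS}\ge\kappa$, then $2E/\kappa\ge2-(4+96j)/T$, which is at least $1$ for $T\ge T_0$. So $D$ detects $\kappa$. ∎

### B.3 Proof of Theorem 4.2

Let $\Delta=\|\mathbb Q_K-\mathbb U_K\|_{\ell_1}$. Since $\Delta\le2$, it suffices to show that $\delta(\Delta)\ge2\cdot10^{-4}$.

As $\sqrt K\ge4\pi$, there is $m\in4\pi\mathbb N$ with $\sqrt K/2\le m\le\sqrt K$. Put $A=269$, $M=Am$ and $I=[1/4,3/4]$. On $[0,1]$, let $\tilde p$ be uniform and let

$$
p(t)=1+\cos\big(M(t-\tfrac14)\big)\mathbf 1_I(t).
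$$

**Before pooling.** On $I$ we have $p-1=G''$, where $G=M^{-2}\big(1-\cos M(t-\tfrac14)\big)\ge0$. Both $G$ and $G'$ vanish at the ends of $I$, so $\mathbb Q_K(n)-\frac1{K+1}=\int_IG\,b_{n,K}''$.

With $L_n=\log b_{n,K}$, we have $b_{n,K}''=b_{n,K}(L_n'^2+L_n'')$ and $L_n''\le0$. The binomial Fisher information is

$$
\sum_nb_{n,K}L_n'^2=-\sum_nb_{n,K}L_n''=\frac K{t(1-t)}.
$$

Hence $\sum_n|b_{n,K}''|\le32K/3$ on $I$, and

$$
\Delta(p,\tilde p)\le\frac{32K}3\cdot\frac1{2M^2}\le\frac{64}{3A^2}.
$$

**After pooling.** Let $f(t)=\cos m(t-\tfrac14)$. Average $p$ between consecutive points $\tfrac14+j\pi/(2m)$ of $I$. Since $A\equiv1\pmod4$, the result is

$$
\bar p=1+\frac2{\pi A}\operatorname{sgn}(f)\,\mathbf 1_I.
$$

By Taylor's theorem, the Bernstein polynomial $B_Kf=\sum_nf(n/K)\,b_{n,K}$ is within $\|f''\|_\infty/(8K)\le1/8$ of $f$. Testing the histogram against the vector $(f(n/K))_n$ gives

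$$
\Delta(\bar p,\tilde p)\ge\frac2{\pi A}\int_IB_Kf\,\operatorname{sgn}f\ge\frac1{\pi A}\Big(\frac2\pi-\frac18\Big)>\frac1{2\pi A}.
$$

By (6), $\delta(\Delta)\ge\frac1{2\pi A}-\frac{64}{3A^2}>2\cdot10^{-4}$. ∎

## C Proofs of Section 5

We prove Theorem 5.1 by restricting $D$ to laws supported on lines.

**Extension to atomless laws.** Two independent draws from an atomless law on $\mathbb R^d$ are almost surely distinct. By Fubini's theorem, almost every projection of the law is therefore atomless. The portmanteau theorem and bounded convergence now show that $R$, and hence $D$, is weakly continuous on pairs of atomless laws. Gaussian smoothing commutes with pooling, so (1) extends from pdfs to these pairs.

**Laws on a line.** Fix an affine line. Almost every projection either preserves or reverses the order of its points. So the restriction of $D$ to pairs of densities on this line is a continuous rank discrepancy of order $N$. It is jointly quasi-convex and vanishes on equal pairs. By Theorem 3.2 it vanishes identically.

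**General pairs.** Approximate $p$ and $\tilde p$ weakly by finitely supported laws $\sum_ia_i\delta_{x_i}$ and $\sum_jb_j\delta_{y_j}$ with disjoint supports. This pair is the pool of the pairs $(\delta_{x_i},\delta_{y_j})$ with weights $a_ib_j$.

In each of these pairs, replace the two atoms by uniform laws on short segments around them, within the line through $x_i$ and $y_j$. Each resulting pair has $D=0$, so their pool has $D\le0$. Passing to the limit gives $D(p,\tilde p)\le0$, and hence $D(p,\tilde p)=0$. ∎

## D Limitations

Theorems 3.2, 3.3 and 5.1 cover all rank statistics of finite order, but they are qualitative. The sharp rate of Theorem 4.1 is proved only for functions of one histogram $\mathbb Q_K$. We do not know the optimal rate when all orderings of $N$ samples may be used, and we have not optimized the constants in Section 4.

The impossibility results concern convexity over all densities, or for all targets. They do not exclude convexity on a particular parametric family. They also do not apply directly to the smoothed surrogates used in training, which depend on more than ranks.
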